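# Compiling a Chain CRF: Two Labels, Three Labels, Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginals of a chain conditional random field are nonlinear in its features, so an independent classifier that imitates them needs feature conjunctions. We ask how many words a conjunction must contain when the words are i.i.d. and the edge weights have magnitude at most $J$. At any fixed small error, the answer depends sharply on the number of labels. It is bounded independently of $J$ for two labels, grows polynomially in $J$ for three, and is $\Theta(e^{2J})$ for four or more. The two-label result extends the noise stability of weighted majority, up to a logarithm, to homogeneous Ising chains in an i.i.d. field.

## 1. Introduction

Structure compilation (Liang et al., 2008) replaces a conditional random field (CRF) by an independent logistic regression (ILR) with a richer feature set. Liang et al. split the approximation error into three terms, for coherence, nonlinearity and global information. Their experiments point to nonlinearity as the largest of these. Their recipe for new features is to widen the window, which cannot reduce this term. Conjunctions of features can.

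This suggests a question: *what order of conjunction are the edges of a CRF worth?* A chain resembles an automaton, and two states suffice to compute parity, so one might expect very high order to be needed at once. But in the CRFs of Liang et al., the edge features do not see the input. A word can favor a label, but it cannot choose a transition. We show that this restriction produces three regimes (Table 1).

| Labels | Order needed at fixed small error | Theorems |
|---|---|---|
| $2$ | $O(1)$, whatever the weights | 1, 2 |
| $3$ | between $\Omega(J)$ and $O(J^{11})$ | 3, 4 |
| $\ge4$ | $\Theta(e^{2J})$ | 5 |

*Table 1. The worst-case order of conjunction for edge weights in $[-J,J]$. Node weights, vocabulary and sentence length are unrestricted.*

The best earlier general bound that we know comes from exponential forgetting (Birkhoff, 1957; Atar & Zeitouni, 1997; Le Gland & Mevel, 2000). It gives order $O(e^{2J})$ for any number of labels. We improve it exponentially for three labels, remove $J$ from it for two, and show that its leading constant is exact for four. Sharan et al. (2018) avoid mixing assumptions, but they predict the next observation rather than a hidden label. Koehler and Mossel (2022) and Huang and Mossel (2025) prove degree lower bounds for inference on branching trees, where the channel is fixed and the depth grows.

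The closest precedent for our two-label result is the noise stability of weighted majority (Peres, 2004), which Blais et al. (2010) extended to product distributions. This is the case of infinitely strong edges. At finite strength the model is the random field Ising chain. Alava and Rieger (1998) studied perturbations of random field ground states by simulation and scaling arguments. Collin et al. (2024) describe the chain as $J\to\infty$ for a fixed centered field law of finite variance. Our bound is uniform over all field laws and all $J$.

## 2. From Edges to Conjunctions

### 2.1. Chain CRFs

A sentence $\mathbf x=(x_1,\dots,x_\ell)$ consists of i.i.d. words from an arbitrary distribution on a finite vocabulary. With $K$ labels, the CRF is

$$p(\mathbf y\mid\mathbf x)\propto\exp\Big\{\sum_{i=1}^{\ell}h(x_i,y_i)+\sum_{i=1}^{\ell-1}g(y_i,y_{i+1})\Big\},\qquad |g|\le J .$$

This is the form of the part-of-speech model in Liang et al. Let $T=(e^{g(a,b)})_{a,b}$ and $D(x)=\operatorname{diag}(e^{h(x,a)})_a$. Then

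$$p(y_i=a\mid\mathbf x)\propto v^{\rm L}_a\,e^{h(x_i,a)}\,v^{\rm R}_a,\qquad v^{\rm R}=TD(x_{i+1})\cdots TD(x_\ell)\mathbf 1. \tag{1}$$

The left *message* $v^{\rm L}$ is defined in the same way from $T^\top$ and $x_{i-1},\dots,x_1$.

### 2.2. ILRs of Higher Order

A function of $\mathbf x$ has *order* $k$ if it is a sum of functions that each depend on at most $k$ words. Equivalently, it is linear in conjunctions of at most $k$ word indicators. An order-$k$ ILR predicts $p_{\rm I}(y_i=a\mid\mathbf x)\propto e^{\theta_{i,a}(\mathbf x)}$, where each $\theta_{i,a}$ has order $k$ and unrestricted weights. Define

$$I_{\rm N}^{(k)}=\inf_{p_{\rm I}}\frac1\ell\sum_{i=1}^\ell\mathbb E\,\mathrm{KL}\big(p(y_i\mid\mathbf x)\,\|\,p_{\rm I}(y_i\mid\mathbf x)\big).$$

For $k=1$ this is the nonlinearity term of Liang et al. per token, except that our weights may vary with $i$. They can be tied at the cost of one more order, by conjoining each feature with the offset of a start symbol.

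Let $k_K(J,\epsilon)$ be the least $k\ge1$ for which $I_{\rm N}^{(k)}\le\epsilon$ holds for every length, every word distribution, and every $K$-label CRF with $|g|\le J$.

Throughout, $J\ge1$ and $0<\epsilon\le1/10$. We write $\sigma$ for the logistic function and $c,C$ for positive absolute constants that may change between occurrences.

## 3. Analysis

### 3.1. Two Labels

Let $\lambda_i(\mathbf x)$ be the log-odds of $y_i$. Form $\mathbf x'$ by resampling each word independently with probability $\delta$. The marginals barely move (Appendix A.1):

**Theorem 1** (Uniform noise stability). *For every two-label CRF, $0<\delta\le1/2$ and $t\in\mathbb R$,*

$$\frac1\ell\sum_{i=1}^\ell\mathbb E\,\big|\sigma(\lambda_i(\mathbf x)+t)-\sigma(\lambda_i(\mathbf x')+t)\big|\le C\sqrt\delta\,\big(\log(1/\delta)+|t|\big).$$

The factor $\sqrt\delta$ is necessary, because majority is a limit of such CRFs. The proof shows that a two-label chain remembers only while its label stays nearly constant. On a constant stretch, the evidence is a sum of independent terms, and the sum is anticoncentrated on the scale of the noise.

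As in Klivans et al. (2004), stability gives a low-order approximation. The shift $t$ lets us obtain it for the log-odds (Appendix A.2):

**Theorem 2.** *Every two-label CRF has $I_{\rm N}^{(k)}\le Ck^{-1/2}\log^3k$ for $k\ge2$. Hence $k_2(J,\epsilon)\le C\epsilon^{-2}\log^6(1/\epsilon)$ for all $J$.*

### 3.2. Three Labels

A third label destroys uniformity, as Section 4.1 shows. But the order remains polynomial, although the chain's memory can be exponentially long (Appendix A.3):

**Theorem 3.** $k_3(J,\epsilon)\le C\epsilon^{-1}\big(J+\log(1/\epsilon)\big)^{11}$.

**Collapse to one bit.** Once a block of words has accumulated enough randomness, its transfer matrix has rank nearly two. The chain then behaves like a two-state chain whose transitions do see the input, and such a chain could compute parity.

**No word can negate the bit.** Suppose that one word passes the bit on and another negates it in the same context. The label at that position must then realize all four pairs of incoming and outgoing values, and three labels cannot do this. It follows that negations are at most polynomially more frequent than lapses of memory.

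**Few blocks, and few words in each.** This bounds the total influence of the blocks by $O(J^6)$. Within a block, order $O(J^5)$ suffices.

## 4. Hard Examples

### 4.1. Finding a Long Run

Take the labels *before*, *inside* and *after*, and reward the inside segment for covering a run of ones. The CRF then roughly reports on which side of a position the longest run lies. Short conjunctions cannot detect this (Appendix A.4):

**Theorem 4.** *There is an $\epsilon_0>0$ such that $k_3(J,\epsilon)\ge cJ$ for all $\epsilon\le\epsilon_0$.*

### 4.2. Carrying a Parity

Four labels can store a bit together with a copy of the current word. This permits the familiar embedding of parity in a hidden Markov model (see Mossel & Roch, 2006), which we tune to meet the forgetting bound (Appendix A.5):

**Theorem 5.** *For every $K\ge4$,*

$$\frac{\log(1/\epsilon)-\log\log(1/\epsilon)-C}{2\log\coth J}\le k_K(J,\epsilon)\le\frac{\log(1/\epsilon)+C}{2\log\coth J}.$$

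The denominator is asymptotic to $4e^{-2J}$. The upper bound uses only the current word and the two adjacent $k$-grams. So from four labels on, ordinary $k$-grams achieve the best worst-case order to leading order as $\epsilon\to0$.

## 5. Conclusion

The order of conjunction that replaces the edges of a chain is bounded, polynomial or exponential in their strength, according to whether there are two, three or more labels. Our results concern expressiveness and do not by themselves give faster taggers. Theorems 1–3 assume i.i.d. words, and we leave dependent words open. We also leave open the exact exponent for three labels, which lies between 1 and 11.

## A. Proofs

We first collect standard facts and two lemmas. The oscillation $\operatorname{osc}$ of a vector is its maximum minus its minimum. By Hoeffding's lemma, perturbing logits by a vector $z$ costs at most $\operatorname{osc}(z)^2/8$ in KL-divergence.

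**Contraction** (Birkhoff, 1957). For a positive matrix $M$, let
$$\Delta(M)=\max\log\frac{M_{ab}M_{a'b'}}{M_{ab'}M_{a'b}},\qquad\tau(M)=\tanh(\Delta(M)/4).$$
Then $\tau$ is submultiplicative, and it is invariant under transposition and positive diagonal scaling. Also $\operatorname{osc}(\log Mv-\log Mv')\le\Delta(M)$ for positive $v,v'$.

**Anticoncentration** (Esseen, 1968). Let $\xi_j$ be independent, with independent copies $\xi_j^*$. Any interval of length $z>0$ contains $\sum_j\xi_j$ with probability at most
$$C\Big(\sum_j\mathbb E\min\{1,(\xi_j-\xi_j^*)^2/z^2\}\Big)^{-1/2}.\tag{2}$$

**Orthogonal decomposition** (O'Donnell, 2014, Ch. 8). A function of independent coordinates has an orthogonal decomposition $F=\sum_SF_S$, where $F_S$ depends only on the coordinates in $S$. Call $\mathbb EF_S^2$ the *mass* of $S$. The influence $\operatorname{Inf}_j(F)$ is the total mass of the sets containing $j$. Let $\nabla_AF$ be the change in $F$ when the coordinates in $A$ are replaced by those of an independent copy. For disjoint $A_1,\dots,A_r$,
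$$\mathbb E(\nabla_{A_1}\cdots\nabla_{A_r}F)^2=2^r\cdot(\text{mass of the sets meeting every }A_i).\tag{3}$$
Under $\delta$-resampling, $\mathbb E(F(\mathbf x)-F(\mathbf x'))^2=2\sum_S(1-(1-\delta)^{|S|})\mathbb EF_S^2$.

**Two-by-two matrices.** A positive $2\times2$ matrix acts on log-ratios by
$$\phi_M(u)=\log\frac{M_{11}e^u+M_{12}}{M_{21}e^u+M_{22}},\qquad\phi_M'(u)=\sigma(u+a_1)-\sigma(u+a_2),\tag{4}$$
where $a_i=\log(M_{i1}/M_{i2})$. The slope $\phi'_M$ has the sign of $\det M$. If it is nonzero, then $(\log|\phi_M'|)'=1-\sigma(u+a_1)-\sigma(u+a_2)$. So $\log|\phi_M'|$ is concave and 1-Lipschitz, and $|\phi_M'|$ attains its maximum $\tau(M)$ at $u=-(a_1+a_2)/2$.

**Lemma 1** (Truncation). *If $(\tanh J)^k\le1/2$, cutting a message $v$ off after $k$ words changes $\log v$ by a vector of oscillation at most $5(\tanh J)^k$.*

*Proof.* Since $\tau(T)\le\tanh J$, the product of the first $k$ factors has $\Delta\le4\operatorname{artanh}((\tanh J)^k)$. □

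**Lemma 2** (Memory length). *Let $X_t$ be i.i.d. on a finite set, and let $m_t=m(X_t,X_{t+1})$ be positive $2\times2$ matrices. Write $m_I$ for their product over an interval $I$, and call $I$ persistent if $\tau(m_I)>1/2$. There is an integer $n\ge1$ such that:*

1. *$\mathbb E\,\tau(m_I)\le(3/4)^{\lfloor|I|/(n+1)\rfloor}$ for every $I$.*
2. *Every interval of length at most $n$ has a random partition into persistent intervals and singletons, with at most six pieces in expectation.*

*Proof.* Let $n$ be the least length that is persistent with probability at most $1/2$. It is finite because $\max\tau(m_t)<1$. An interval of length $n$ has $\mathbb E\tau\le3/4$, and intervals separated by one index are independent. This gives (1).

For (2), start at the left end $a$ and find the first $b$ for which $[a,b]$ is not persistent. Take the pieces $[a,b-1]$, $\{b\}$ and $\{b+1\}$, clipped to the given interval, and restart at $b+2$. Each round uses fresh variables. With probability at least $1/2$ it has $b\ge a+n-1$ and finishes the partition. So there are at most two rounds in expectation. □

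### A.1. Proof of Theorem 1

Use labels $\pm1$ and write
$$p(\mathbf y\mid\mathbf x)\propto\exp\Big\{\frac\beta2\sum y_jy_{j+1}+\frac12\sum\xi_jy_j\Big\}.$$
After negating alternate labels if necessary, $\beta\ge0$. Each field $\xi_j$ is a constant plus $\pm(h(x_j,+)-h(x_j,-))$. Thus the fields are independent, and the differences $\xi_j-\xi_j^*$ share one symmetric law. We may assume that they are not identically zero.

Apply Lemma 2 with the matrix $m_j=TD(x_{j+1})$ on the edge $(j,j+1)$, and put $n_0=\min(n,\ell)$.

For $B=[i,j]$, let $w_\pm=p(\mathbf y_B\equiv\pm1\mid\mathbf x)$ and $\Lambda_B=\log(w_+/w_-)$. For $i<j$, let $\Pi$ be the joint law of $(y_i,y_j)$ given $\mathbf x$, viewed as a matrix. Up to relabeling, it is a diagonal rescaling of $m_i\cdots m_{j-1}$. Multiplying determinants along the chain gives
$$\det\Pi=\gamma^{j-i}w_+w_-,\qquad\gamma=1-e^{-2\beta}\in[0,1).\tag{5}$$

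**Label changes are rare.** If the edges of $B$ form a persistent interval, then
$$\frac{w_+}{\Pi_{++}}\cdot\frac{w_-}{\Pi_{--}}\ge\frac{\det\Pi}{\Pi_{++}\Pi_{--}}=1-e^{-\Delta(\Pi)}\ge\tau(\Pi)>\frac12 .$$
Condition on $\mathbf x$ and $y_j=a$. The labels on $B$ form a Markov chain. Whenever it is at $a$, it stays there through position $j$ with probability at least $w_a/\Pi_{aa}>1/2$. In expectation it therefore leaves $a$ at most once, and changes label at most three times.

By Lemma 2, the expected number of label changes in the whole sentence is at most
$$18\lceil\ell/n\rceil\le36\ell/n_0.\tag{6}$$

**Noise at one scale.** Let $\mathbf x^A$ be $\mathbf x$ with the noise applied only in $A$. We claim that for disjoint intervals $A$ and $B$,
$$\mathbb E\,\big|\sigma(\Lambda_B(\mathbf x)+t)-\sigma(\Lambda_B(\mathbf x^A)+t)\big|\le C\sqrt{\delta|A|/|B|}.\tag{7}$$

Say $A$ lies to the right of $B=[i,j]$. We have $\Lambda_B=\sum_{r\in B}\xi_r+U^{\rm L}+U^{\rm R}$, where the last two terms do not involve $\mathbf x_B$, and
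$$U^{\rm R}=\phi(\xi_{j+1}+\phi(\xi_{j+2}+\cdots))$$
for a map $\phi$ with $0\le\phi'\le1$. The partial derivatives of $U^{\rm R}$ lie in $[0,1]$ and are nonincreasing with distance from $B$. By summation by parts, the noise moves $U^{\rm R}$ by at most $H$, the largest absolute partial sum of the field changes in $A$.

Let $\psi(z)=\mathbb E\min\{1,(\xi_1-\xi_1^*)^2/z^2\}$. The field changes are independent and symmetric. Truncating them at $z$ and applying Kolmogorov's maximal inequality gives $P(H\ge z)\le\delta|A|\psi(z)$. Put $Y=1/\psi(H)$, with $Y=0$ when $H=0$. Since $\psi$ is nonincreasing, $P(Y>v)\le\delta|A|/v$. Hence $\mathbb E\sqrt Y\le2\sqrt{\delta|A|}$.

The absolute difference in (7) is the probability that an independent logistic variable falls between the two arguments. Given that variable and all words and noise outside $B$, this event confines $\sum_B\xi_r$ to an interval of length at most $H$. By (2), its probability is at most $C\sqrt{Y/|B|}$. This proves (7).

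**Summing over scales.** The function $f_i=\sigma(\lambda_i+t)$ is the marginal of a tilted chain, in which $t$ is added to $\xi_i$. The tilt adds $t$ to $\Lambda_B$ for $B\ni i$, and multiplies the probability of any event by at most $e^{|t|}$.

Let $\nu_i(A)=\mathbb E|f_i(\mathbf x)-f_i(\mathbf x^A)|$. This is subadditive over disjoint sets, and $\nu_i(\{i\})\le\delta$. By symmetry, it suffices to treat the positions to the right of $i$. Set $s=\lceil\sqrt\delta\,e^{-|t|}n_0\rceil$, and clip each set $A$ below to the sentence.

*Near positions.* Take $A=(i,i+s]$ and $B=(i-s,i]$. The indices $i<s$ make up a fraction at most $\sqrt\delta$ of the sentence. For the others,
$$|f_i-\sigma(\Lambda_B+t)|\le e^{|t|}\,p(\mathbf y_B\text{ is not constant}\mid\mathbf x).$$
By (6), the expectation of the right side, averaged over $i$, is at most $36e^{|t|}(s-1)/n_0\le36\sqrt\delta$. Together with (7), this bounds the average of $\nu_i(A)$ by $C\sqrt\delta$.

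*Middle positions.* For $r=s,2s,4s,\dots$, take $A=(i+r,i+2r]$ and $B=[i,i+r]$, and work in the tilted chain. The noise multiplies the columns of $\Pi$ by factors $c_\pm$, and sends $w_\pm$ to $w'_\pm=c_\pm w_\pm$. Both joint laws have total mass one, so (5) gives
$$f_i(\mathbf x)-f_i(\mathbf x^A)=(c_--c_+)\det\Pi=\gamma^r(w_+w_-'-w_-w_+').$$
The difference in (7) equals $(w_+w_-'-w_-w_+')/((w_++w_-)(w'_++w'_-))$, which is at least as large in absolute value. So $\nu_i(A)\le C\sqrt\delta$.

*Far positions.* Stop doubling when $r\ge Cn_0\log(1/\delta)$. This takes $O(\log(1/\delta)+|t|)$ steps. If $n_0=\ell$, no positions remain. Otherwise, the words beyond $i+r$ move $f_i$ by at most $\tau(m_i\cdots m_{i+r-1})$, because $|\sigma(a)-\sigma(b)|\le\tanh(|a-b|/4)$. By Lemma 2, this has mean at most $\sqrt\delta$.

Adding the three contributions proves the theorem. □

### A.2. Proof of Theorem 2

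Put $L=\log k$ and $\delta=1/k$, and define
$$\bar\lambda_i=\int_{-L}^L\big(\sigma(\lambda_i+t)-\tfrac12\big)\,dt\in[-L,L].$$
Theorem 1 gives
$$\frac1\ell\sum_i\mathbb E(\bar\lambda_i(\mathbf x)-\bar\lambda_i(\mathbf x'))^2\le CL^3/\sqrt k.$$
Let $\theta_i$ be the part of $\bar\lambda_i$ on sets of size at most $k$. Larger sets have $1-(1-\delta)^{|S|}\ge1-1/e$. So the average of $\mathbb E(\theta_i-\bar\lambda_i)^2$ is also at most $CL^3/\sqrt k$.

Let $p_i=\sigma(\lambda_i)$. Evaluating the integral gives $\sigma(\bar\lambda_i)=(kp_i+1-p_i)/(k+1)$. Hence both $|\sigma(\bar\lambda_i)-p_i|$ and $\mathrm{KL}(p_i\|\sigma(\bar\lambda_i))$ are at most $1/k$. By Taylor's theorem,
$$\mathrm{KL}(p_i\|\sigma(\theta_i))\le\frac1k+\frac{|\theta_i-\bar\lambda_i|}k+\frac{(\theta_i-\bar\lambda_i)^2}8 .$$
Take expectations and average over $i$. □

### A.3. Proof of Theorem 3

Since $J$ is only an upper bound on $|g|$, we may increase it so that $J\ge\log(1/\epsilon)+C$ for a large $C$. Let $F=\log(v_a/v_b)$ be a log-ratio of a message, so that $|F|\le2J$. By (1) and Hoeffding's lemma, it suffices to approximate $F$ to mean square error $c\epsilon$ with order $CJ^{11}/\epsilon$. By Lemma 1, we may assume that $F$ involves at most $N=\lceil e^{3J}\rceil$ words.

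For independent copies $x_j^*$ of the words, put
$$d_j=\min\{1,\operatorname{osc}(h(x_j,\cdot)-h(x_j^*,\cdot))\},\qquad\psi=\mathbb Ed_j^2 .$$
If $\psi=0$, then $F$ is constant, so assume $\psi>0$.

**Lemma 3** (Rank collapse). *Let $w_0=\lceil C_0J^2/\psi\rceil$ for a large absolute constant $C_0$. With probability at least $1/2$, the matrix $G=TD(x_1)T\cdots D(x_{w_0})T$ has a positive approximation of rank at most two with entrywise relative error at most $e^{-10J}$.*

*Proof.* The entries of $G$ are within a factor $e^{4J}$ of one another, and its least singular value is at most $|\det G|^{1/3}$. So it suffices to show $|\det G|\le e^{-42J}(\max G)^3$.

Write $T=D_1PD_2$ with $P$ doubly stochastic and $D_1,D_2$ positive diagonal (Sinkhorn, 1964). The row and column sum equations show that the diagonal entries of each $D_i$ are within a factor $e^{2J}$. Up to a scalar, $G=D_1\hat GD_2$, where
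$$\hat G=P\hat D_1P\cdots\hat D_{w_0}P,\qquad\hat D_j=\operatorname{diag}(e^{\hat h_j})\propto D_2D(x_j)D_1,\qquad\sum_a\hat h_j(a)=0.$$
The outer factors cost at most $e^{12J}$, so it suffices to show
$$|\det P|^{w_0+1}\le e^{-54J}(\max\hat G)^3.\tag{8}$$

By Jensen's inequality under the stationary chain $P$, the entries of $\hat G$ sum to at least $3$. So $\max\hat G\ge1/3$, and (8) holds if $|\det P|^{w_0+1}\le e^{-60J}$.

Suppose instead that $|\det P|^{w_0+1}>e^{-60J}$. By Hadamard's inequality, each row of $P$ has an entry at least $|\det P|^2>1/2$. These entries define a permutation $\pi$. Following its three trajectories gives
$$\max\hat G\ge e^{-120J}\max_ae^{S_a},\qquad S_a=\sum_j\hat h_j(\pi^ja).$$
Since $\sum_aS_a=0$, we have $\max S\ge|S_a-S_b|/3$ for every pair $a,b$.

At each $j$, one of the three pairs of trajectories attains the oscillation in $d_j$. So for some fixed pair, the sum in (2) for $S_a-S_b$ with $z=840J$ is at least $w_0\psi/(3z^2)$. For large $C_0$, it follows that $|S_a-S_b|\ge420J$ with probability at least $1/2$. Then $\max\hat G\ge e^{20J}$, which gives (8). □

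**Step 1: a two-state chain.** Cut the words into blocks $X_1,\dots,X_q$ of length $w=\lceil20J\rceil(w_0+1)$, followed by a remainder $X_{q+1}$. Note that $J^3\le w\psi\le CJ^3$. Let $B(X)=TD(x_1)\cdots TD(x_w)$. Then $v=B(X_1)\cdots B(X_q)z$ for a vector $z=z(X_{q+1})$. If $q=0$, only Step 5 is needed.

A block contains $\lceil20J\rceil$ independent copies of $G$. Call it *good* if one of them satisfies Lemma 3, which fails with probability at most $e^{-10J}$. For a good block, $B(X)D(x_w)^{-1}$ has a positive approximation of rank at most two with relative error at most $e^{-10J}$. The entries of this approximation are within a factor $2e^{4J}$, and its columns lie in the cone spanned by two of them, $c_1$ and $c_2$.

Express the columns in terms of $c_1-e^{-5J}c_2$ and $c_2-e^{-5J}c_1$. This factors the approximation as $L(X)R_0(X)$, with shapes $3\times2$ and $2\times3$. Each factor is positive and has entries within a factor $e^{CJ}$ of one another. For a bad block, let both factors be all-ones matrices. Put $R(X)=R_0(X)D(x_w)$.

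Let $\tilde F$ be $F$ with every $B(X_t)$ replaced by $L(X_t)R(X_t)$. Then $|\tilde F|\le CJ$, and
$$\mathbb E(F-\tilde F)^2\le C(Ne^{-10J})^2+CJ^2Ne^{-10J}\le e^{-J}.\tag{9}$$

Set $m_t=R(X_t)L(X_{t+1})$ for $t<q$, and take $n$ from Lemma 2. Define two sequences of log-ratios:

- $u_t$ is the log-ratio of $m_t\cdots m_{q-1}R(X_q)z$. It depends only on $X_{\ge t}$.
- $\bar u_t$ is the log-ratio of $(1,1)m_1\cdots m_{t-1}$. It depends only on $X_{\le t}$.

Each product $m_I$ begins with an $R_0$ and ends with an $L$, so its entries are within a factor $e^{CJ}$. Likewise $|u_t|,|\bar u_t|\le CJ$.

**Step 2: loss of memory.** Define
$$e_t=\big(1-|\phi_{m_t}'(u_{t+1})|\big)+\big(1-|\phi_{m_t^\top}'(\bar u_t)|\big).$$
If $I$ is persistent, then $|\phi_{m_I}'|$ exceeds $1/2$ at a point of size $O(J)$. Its logarithm is 1-Lipschitz, so it is at least $e^{-CJ}$ at every point of size $O(J)$. The same holds for the transpose. The chain rule and $1-a\le-\log a$ give $\sum_{t\in I}e_t\le CJ$.

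For $2\le t\le q-1$, let $\rho_t=\mathbb E(e_{t-1}+e_t)$. Lemma 2 now gives
$$\sum_{t\in I}\rho_t\le CJ\quad\text{for every interval with }|I|\le n.\tag{10}$$

**Step 3: negations are rare.** Let $M=m_{t-1}m_t$, and let $s_t=\pm1$ be the sign of $\det M$, with $s_t=1$ at zero. Let $\eta_t$ be the probability that resampling $X_t$ changes $s_t$. We show that
$$\eta_t\le CJ^3(\rho_t+e^{-10J}).\tag{11}$$

Restore the true middle block by setting $M^*=R(X_{t-1})B(X_t)L(X_{t+1})$. Consider the slopes
$$\alpha=\phi_{M^*}'(u_{t+1}),\qquad\bar\alpha=\phi_{M^{*\top}}'(\bar u_{t-1}).$$
They have the same sign, and the points at which they are evaluated do not depend on $X_t$. Call the input *clear* if both exceed $2/3$ in absolute value.

If $e_{t-1}+e_t\le1/4$, the corresponding slopes of $M$ are at least $3/4$ in absolute value. If $X_t$ is also good, they are within $Ce^{-10J}$ of $\alpha$ and $\bar\alpha$, by (4). So except with probability $\kappa=4\rho_t+e^{-10J}$, the input is clear and $\operatorname{sign}\alpha=s_t$.

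**Lemma 4** (Negation needs four labels). *Two clear inputs that differ only in one word of $X_t$ have the same sign of $\alpha$.*

*Proof.* Let the word be $x_j$. Scale the rows of $M^*$ by $(e^{\bar u_{t-1}},1)$ and its columns by $(e^{u_{t+1}},1)$. The result has the form
$$\Pi_{ab}=\sum_{y=1}^3e^{h(x_j,y)}\,l_y(a)\,r_y(b),$$
where the positive vectors $l_y,r_y\in\mathbb R^2$ are the same for both inputs. By (4),
$$\alpha=\frac{\Pi_{11}}{\Pi_{11}+\Pi_{12}}-\frac{\Pi_{21}}{\Pi_{21}+\Pi_{22}},$$
and $\bar\alpha$ is the same expression for $\Pi^\top$.

If both slopes exceed $2/3$, each diagonal entry of $\Pi$ exceeds twice each off-diagonal entry. In particular $\Pi_{11}>\Pi_{12}+\Pi_{21}$. Some summand $y$ must satisfy the same inequality, and then $l_y(1)>l_y(2)$ and $r_y(1)>r_y(2)$. Say that this label has type $(1,1)$. In the same way, some label has type $(2,2)$.

If both slopes are below $-2/3$ for the other input, we likewise obtain labels of types $(1,2)$ and $(2,1)$. Each label has at most one type, so this would require four labels. □

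Let $\Gamma$ be $3\alpha/2$ clipped to $[-1,1]$. By (4), $|\nabla_j\Gamma|\le2d_j$ for each word $j$ of $X_t$. By Lemma 4, $\nabla_j\Gamma=0$ when both inputs are clear. Put $\Sigma=\sum_{j\in X_t}d_j^2$. Using (3) and the symmetry between $x_j$ and $x_j^*$,
$$\mathbb E(\nabla_{X_t}\Gamma)^2\le\sum_j\mathbb E(\nabla_j\Gamma)^2\le8\,\mathbb E[\Sigma\,\mathbb I(\text{not clear})]\le16w\psi\kappa+8\,\mathbb Ee^{\Sigma-2w\psi}.$$
The $d_j^2$ are independent and lie in $[0,1]$, so $\mathbb Ee^{\Sigma-2w\psi}\le e^{(e-3)w\psi}\le e^{-10J}$. Since $\eta_t\le2\kappa+\frac14\mathbb E(\nabla_{X_t}\Gamma)^2$, we obtain (11).

**Step 4: few blocks interact.** In this step the coordinates are blocks. Let $V_t=\frac12\mathbb E(\nabla_{>t}u_t)^2\le CJ^2$. Split the sets containing $t$ according to whether they meet a block beyond $t+1$. By (3),
$$\operatorname{Inf}_t(u_{t-1})\le\Big[V_{t-1}-\tfrac12\mathbb E(\nabla_{>t+1}u_{t-1})^2\Big]+\tfrac14\mathbb E(\nabla_t\nabla_{>t+1}u_{t-1})^2 .\tag{12}$$

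Now $u_{t-1}=\phi_M(u_{t+1})$, and $M$ does not depend on blocks beyond $t+1$. Hence
$$\nabla_{>t+1}u_{t-1}=s_t(1-\zeta)\,\nabla_{>t+1}u_{t+1},$$
where $1-\zeta\in[0,1]$ is the average of $|\phi_M'|$ between the two values of $u_{t+1}$. By log-concavity, this average is at least the smaller of the two endpoint values. So $\mathbb E\zeta\le2\rho_t$.

The bracket in (12) is therefore at most $V_{t-1}-V_{t+1}+CJ^2\rho_t$. The factor $\nabla_{>t+1}u_{t+1}$ is $O(J)$ and does not depend on $X_t$, so the last term is at most $CJ^2(\eta_t+\rho_t)$.

Sum over an interval $I\subseteq[2,q-1]$ with $|I|\le n$. The $V$ terms telescope. With (10), (11) and $q\le N$, we get
$$\sum_{t\in I}\operatorname{Inf}_t(u_{t-1})\le CJ^6.\tag{13}$$

Given $X_1$, the function $\tilde F$ is 1-Lipschitz in $u_1$. Therefore
$$|\nabla_t\tilde F|\le\tau(m_1\cdots m_{t-3})\,|\nabla_tu_{t-1}|,$$
where the first factor is read as $1$ for $t\le3$. The two factors are independent. By Lemma 2 and (13), successive groups of $n$ blocks contribute geometrically decreasing bounds to the total influence. Blocks $1$, $q$ and $q+1$ contribute $O(J^2)$. So $\sum_t\operatorname{Inf}_t(\tilde F)\le CJ^6$.

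By Markov's inequality and (9), the mass of $F$ on sets of words that meet more than $b$ blocks is at most
$$CJ^6/b+2e^{-J}.\tag{14}$$

**Step 5: few words interact within a block.** For distinct words $j_1,\dots,j_r$, we claim that
$$|\nabla_{j_1}\cdots\nabla_{j_r}F|\le2J(2r)^r\,d_{j_1}\cdots d_{j_r}.\tag{15}$$

Expand each difference with $d_j=1$ into its two terms. For the remaining $r'$ words, interpolate the node weights linearly. Adding a constant to $h(x_j,\cdot)$ does not change $F$, so we may take each increment to have entries in $[0,d_j]$.

Since $F$ is a difference of two log-partition functions, its mixed derivative is a difference of two joint cumulants of these increments. By the moment formula, each cumulant is at most $\sum_{\mathcal P}(|\mathcal P|-1)!\prod d_j\le r'^{\,r'}\prod d_j$ in absolute value, where $\mathcal P$ ranges over set partitions. If $r'=0$, use $|F|\le2J$. This proves (15).

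Fix a block $W$, and sum (3) over its $r$-element subsets:
$$\sum_S\binom{|S\cap W|}{r}\mathbb EF_S^2\le4J^2\binom wr(2r^2\psi)^r .$$
For an integer $k_0\ge r$, the mass on sets with $|S\cap W|\ge k_0$ is therefore at most $4J^2(2er^2w\psi/k_0)^r$. Take $r=\lceil10J\rceil$ and $k_0=\lceil2e^2r^2w\psi\rceil\le CJ^5$. Summed over at most $N+1$ blocks, this mass is at most $e^{-J}$.

Together with (14), the mass of $F$ above order $bk_0$ is at most $CJ^6/b+3e^{-J}$. Choosing $b=\lceil CJ^6/\epsilon\rceil$ finishes the proof. □

### A.4. Proof of Theorem 4

Lower bounds may use node weights $-\infty$. Along finite weights tending to them, the marginals converge and are at least $1-o(1)$ times their limits. So the entropies converge, and the cross-entropy of every ILR is at least $1-o(1)$ times its value for the limiting CRF.

Let $J$ be large, $s=\lfloor J/12\rfloor$ and $\ell=2^s$. The words are uniform bits and the labels are $1<2<3$. Set $g(a,b)=-J\,\mathbb I[a>b]$, $h(1,2)=\log4$ and $h(0,2)=-\infty$. All other node weights are zero.

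Fix $i\in[\ell/3,2\ell/3]$ and condition on $x_i=0$, so that $y_i\in\{1,3\}$. Renormalizing an ILR on these two labels only improves it. So it suffices to show that $f=p(y_i=3\mid\mathbf x)$ satisfies $\mathbb E\,\mathrm{KL}(f\|\sigma(\theta))\ge c$ for all $\theta$ of order $k\le s/50$.

**Removing descents.** Let $p^\circ$ be the CRF conditioned on a nondecreasing labeling, and let $f^\circ$ be the corresponding marginal. Except with probability $1/\ell$, there is no run of $2s$ ones. In that case, the nondecreasing labelings of any interval have total weight at most $\ell^7$. Since $e^J\ge\ell^{16}$, the labelings with descents have total weight at most
$$\sum_{r\ge1}\ell^re^{-Jr}\ell^{7(r+1)}\le2/\ell.$$
The partition function is at least $\ell$. Hence $\mathbb E(f-f^\circ)^2\le2/\ell$.

**The variance is large.** We have $f^\circ=Z_{\rm L}/(Z_{\rm L}+Z_{\rm R})$, where the independent variables $Z_{\rm L},Z_{\rm R}$ are the total weights of the nondecreasing labelings on the two sides of $i$.

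On either side, a run of $s+2$ ones has probability at most $1/4$. The labelings with at most $s+1$ twos have expected total weight at most $\ell\sum_{r\le s+1}2^r\le4\ell^2$. So $P(Z\le16\ell^2)\ge1/2$.

The pattern $01^{s+3}$ has probability $1/(16\ell)$ at each of between $\ell/5$ and $\ell$ positions. Any two occurrences are independent or incompatible. Bonferroni's inequality gives $P(Z\ge64\ell^2)\ge1/100$.

Thus the events $f^\circ\ge4/5$ and $f^\circ\le1/5$ each have probability at least $1/200$, and $\operatorname{var}f\ge c$.

**The low-order part is small.** We use the argument of Kahn et al. (1988). Let $\pi_j=\mathbb E\,p^\circ(y_j=2\mid\mathbf x)$. Changing $x_j$ from $1$ to $0$ conditions $p^\circ$ on $y_j\ne2$. So the half-difference $\partial_jf^\circ$ in that bit has $\|\partial_jf^\circ\|_1\le\pi_j$.

The sum $\sum_j\pi_j$ is at most the expected length of the longest run, which is at most $2s+1$. Except with probability $s\ell^{-1/4}$, the run through $j$ has length at most $s/4$. The labelings with $y_j=2$ then weigh at most $s^2\sqrt\ell$ in total. So $\pi_j\le2s^2\ell^{-1/4}$.

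On the uniform cube, hypercontractivity gives $\|G^{\le k}\|_2^2\le3^k\|G\|_{4/3}^2$ for any function $G$, and $\|\theta\|_2\le e^k\|\theta\|_1$ for $\theta$ of order $k$ (O'Donnell, 2014, Ch. 9). So the mass of $f^\circ$ on orders $1,\dots,k$ is at most
$$3^k\sum_j\pi_j^{3/2}\le C3^ks^2\ell^{-1/8}.$$
Let $\bar f=\mathbb Ef$. For $k\le s/50$, it follows that as $J\to\infty$,
$$\eta:=e^k\|f^{\le k}-\bar f\|_2\le Cs\,(e\sqrt3)^k\,2^{-s/16}\to0.$$

**The loss.** We have $\mathbb E[(f-\bar f)\theta]\le\eta\,\mathbb E|\theta|$. Writing $H$ for the binary entropy,
$$\mathbb E[\log(1+e^\theta)-f\theta]\ge\mathbb E[\log(1+e^\theta)-\bar f\theta-\eta|\theta|]\ge\min_\pm H(\bar f\pm\eta).$$
By Pinsker's inequality, $H(\bar f)-\mathbb EH(f)\ge2\operatorname{var}f$. So the expected divergence is at least $2\operatorname{var}f-o(1)\ge c$. Bounded $J$ is covered by $k_3\ge1$. □

### A.5. Proof of Theorem 5

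Write $\tau=\tanh J$. For the upper bound, cut both messages in (1) off after $k$ words. The resulting logits have order $k$. By Lemma 1 and Hoeffding's lemma, the divergence is at most $13\tau^{2k}$ when $\tau^k\le1/2$. Take the least $k$ that makes this at most $\epsilon$.

For the lower bound, use labels $(s,b)\in\{\pm1\}^2$ and forbid any others. Set
$$g((s,b),(s',b'))=Jss'b'.$$
With probability $\eta=1/(k+2)$, a word is an *anchor*, which forces the label $(1,1)$. Otherwise it is a uniform sign, which forces $b$ to equal it and leaves $s$ free.

Condition on the anchor positions and on a non-anchor word $x_i$. Let the nearest anchors lie at distances $a$ to the left and $a'$ to the right, and suppose that $a,a'\ge k+2$. Then
$$m:=\mathbb E[s_i\mid\mathbf x]=\tanh(A\chi+A'\chi'),\qquad\tanh A=\tau^a,\quad\tanh A'=\tau^{a'}.$$
Up to sign, $\chi$ and $\chi'$ are parities of disjoint sets of $a-1$ and $a'-1$ uniform signs.

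Since $m$ is odd in $(\chi,\chi')$, it is a linear combination of them. It is therefore orthogonal to every function of order $k$. By convexity of the log-loss, the best order-$k$ logit for $s_i$ is zero. The parities agree with probability $1/2$, so the conditional divergence is at least $\mathbb Em^2/2\ge\tau^{2a}/4$.

Let $\ell\to\infty$ and put $z=2(k+2)\log\coth J$. Using $(1-\eta)^{k+2}\ge1/4$ and $1-(1-\eta)\tau^2\le\eta(1+z)$, we obtain
$$\liminf_{\ell\to\infty}I_{\rm N}^{(k)}\ge\frac{\eta(1-\eta)^{k+1}}4\sum_{a\ge k+2}\big((1-\eta)\tau^2\big)^a\ge\frac{e^{-z}}{64(1+z)}.$$
For this to be at most $\epsilon$, we need $z\ge\log(1/\epsilon)-\log\log(1/\epsilon)-C$. Since $4\log\coth J\le C$, the lower bound follows. □
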